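\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathop{\mathbb{E}}}
\newcommand{\eps}{\epsilon}
\newcommand{\ipm}{\mathrm{IPM}}
\newcommand{\preal}{p_{real}}
\newcommand{\syn}{p_{syn}}
\newcommand{\Est}{\mathrm{Est}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\Gen}{\mathrm{Gen}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\Ask}{\mathrm{Ask}}
\newcommand{\Reply}{\mathrm{Reply}}
\newcommand{\Open}{\mathrm{Open}}
\newcommand{\Sim}{\mathrm{Sim}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\key}{\mathsf{k}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
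\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{question}{Question}

\title{Synthetic Data Generators -- Learn, Memorize or Encrypt}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether an efficient algorithm can generate private synthetic data for a class of tests that no efficient algorithm can learn. Bousquet, Livni and Moran proved that the two tasks are equivalent when computation is free, and left the polynomial-time picture open. We show that efficient generation without learning and without memorizing is possible if and only if two-message oblivious transfer exists. In its absence, every efficient $\eps$-accurate generator, for every class that is hard to learn on average, exposes $\Omega(1/\eps^2)$ training examples. Up to a constant, this is what publishing a subsample exposes. In the worst case, and with no assumption, every efficient differentially private sanitizer yields an efficient agnostic learner with an oracle for statistical zero knowledge. Finally, under the Decisional Diffie--Hellman assumption we give a class that has an efficient private generator but no efficient PAC learner, online learner or sequential generator. This answers the question of Bousquet, Livni and Moran.
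\end{abstract}

\section{Introduction}

A synthetic data generator (SDG) is given a sample from an unknown distribution $\preal$. It must return a distribution $\syn$ that passes every test in a class $\D\subseteq\{0,1\}^\X$, in the sense that
\begin{equation}\label{eq:ipm}
\ipm_\D(\syn,\preal)=\sup_{d\in\D}\Bigl|\EE_{x\sim\syn}[d(x)]-\EE_{x\sim\preal}[d(x)]\Bigr|\le\eps .
\end{equation}
One way to succeed is to hand back part of the sample. This is fast and needs no understanding of $\D$, and it is the solution that differential privacy rules out \cite{BLR,DNRRV}. Another way is to learn: find a test that separates real data from synthetic data, correct the synthetic data, and repeat.

Must a generator that does not copy its input be able to learn? If running time is ignored, it must. Bousquet, Livni and Moran \cite{BLM} proved that a class has a differentially private SDG (a DP-SDG) exactly when it is privately and properly learnable, and these classes were later identified as the Littlestone classes \cite{GGKM}. The reductions involved are inefficient. The authors of \cite{BLM} therefore asked whether an efficient DP-SDG implies an efficient sequential generator, or an efficient online learner. They suggested that a counterexample might reveal a new way of generating data.

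In this paper we show that there is a third way, and that it is inherently cryptographic. A generator can treat its examples as ciphertexts and refresh them, without finding out what they encrypt. This gives a negative answer to both questions. Our main result is the converse, and it holds for every class and every generator. If the class is hard to learn and the generator does not memorize, then the generator, used as a black box, yields a two-message oblivious transfer protocol. In particular it yields public-key encryption.

Several earlier works derive learning from private data release. Gupta, Hardt, Roth and Ullman \cite{GHRU} do so for the query complexity of statistical-query algorithms, and Beimel, Nissim and Stemmer \cite{BNS} do so for sample complexity. Neither reduction is efficient in general, because a good test still has to be found among exponentially many. Efficient reductions are known in the opposite direction \cite{HRS,NRW}. Hardness of private release has been proved for particular classes, through signatures and traitor tracing \cite{DNRRV,UV,KMUZ,KMUW}. Efficient private \emph{learning} and efficient online learning are incomparable under cryptographic assumptions \cite{Bun,BCD}. Without privacy, generation and prediction were compared in \cite{KMRRSS,Xiao}. Privacy is also known to imply key agreement or oblivious transfer for certain \emph{two-party} tasks \cite{HMSS,HMST}. Here there is a single trusted curator, and the task is easy information-theoretically.

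Our reduction publishes a large table of examples and encrypts a bit by running the generator on a slightly biased selection from the table. Using examples as a public key follows Rothblum's treatment of homomorphic encryption \cite{Rot}. That losing information leads to zero knowledge and to cryptography is a theme of \cite{Dru,BL,BBD}, and rerandomizable encryption is known to give lossy encryption \cite{HLOV}. A generator comes with no algebraic structure, and it may reveal some of its inputs completely. The step that handles this is a lemma that converts any attack on the encryption into an attack that traces training examples. The lemma loses only a constant factor in the number of examples traced. Its starting point is the derivative identity behind fingerprinting bounds \cite{DSSUV}. In the positive direction we build on an idea of Bun et al.\ \cite{BGH}, who rerandomized ciphertexts in order to separate efficient privacy from efficient replicability.

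In summary, we characterize when efficient generation without learning is possible, and we determine how much a generator must memorize when it is not. We also give a worst-case reduction from learning to private release that applies to all classes, and we settle the computational question of \cite{BLM}.

\section{Preliminaries}

We write $p(f)=\EE_{x\sim p}[f(x)]$. The security parameter is $\kappa$, and $\negl$ denotes a function that is $\kappa^{-\omega(1)}$. Adversaries are randomized circuits of polynomial size. The \emph{advantage} of an adversary between two distributions is the difference between its two acceptance probabilities. Honest algorithms may sample uniformly from a finite range; simulating this with fair coins costs an exponentially small error.

\subsection{Differential Privacy and Learning}

Two samples are \emph{neighbours} if they differ in one example. An algorithm $M$ is $(\alpha,\beta)$-differentially private \cite{DMNS} if
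\[
\Pr[M(S)\in E]\le e^\alpha\Pr[M(S')\in E]+\beta
\]
for all neighbours $S,S'$ and all events $E$. Privacy is preserved by post-processing, and by running independent copies of $M$ on disjoint parts of a sample.

\paragraph{Learning.}
For a distribution $P$ on $\X\times\{\pm1\}$, the error of a hypothesis $H$ is $L_P(H)=\Pr[H(x)\ne y]$. A test $d$ is identified with the hypothesis $2d-1$. An agnostic learner must find a hypothesis whose error is close to $\min_{d\in\D}L_P(d)$, and a PAC learner must do so when this minimum is zero. Hypotheses are arbitrary circuits. An efficient online learner predicts in polynomial time and makes polynomially many mistakes, in expectation, on every realizable sequence.

\subsection{Cryptography}

\paragraph{Oblivious transfer.}
In \emph{two-message oblivious transfer} (OT), a receiver with a bit $c$ sends one message, and a sender with bits $a_0,a_1$ replies. Both follow the protocol. There are three requirements.
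\begin{itemize}
\item The receiver recovers $a_c$ except with negligible probability.
\item The first messages for $c=0$ and $c=1$ are computationally indistinguishable.
\item The replies for the two values of $a_{1-c}$ are computationally indistinguishable, even given the receiver's coins.
\end{itemize}
If the last requirement holds against unbounded adversaries, we call the protocol \emph{statistical}. This version is equivalent to lossy encryption \cite{HLOV}. Two-message OT implies public-key encryption, and there is no black-box construction in the other direction \cite{GKMRV}.

\paragraph{Diffie--Hellman.}
Consider groups $\G$ of prime order $q$ with a generator $g$, in which the group operation and membership are efficiently computable. The Decisional Diffie--Hellman (DDH) assumption states that $(g^a,u,u^a)$, for uniform $a\in\Z_q$ and $u\in\G$, is computationally indistinguishable from a uniform element of $\G^3$.

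\paragraph{Statistical zero knowledge.}
An \emph{SZK oracle} is any Boolean function of a pair of sampling circuits that equals $1$ when their output distributions have total variation distance at least $2/3$, and $0$ when the distance is at most $1/3$. This promise problem is complete for the class SZK \cite{SV}. It lies in $\mathrm{AM}\cap\mathrm{coAM}$, so it is not believed to be NP-hard.

\section{Problem Setup}

An \emph{efficient class} is a family $\{\D_I\}$, where the public index $I$ ranges over a set of strings. The index may specify a dimension or a group, for example. Each index has a domain $\X_I$ and a set of \emph{names} $\W_I$, both consisting of strings of length $\poly(|I|)$. The tests are $\D_I=\{d_w:w\in\W_I\}$, and $d_w(x)$ is computable in polynomial time from $I,w,x$. Every algorithm receives $I$, which we usually omit from the notation.

\subsection{Efficient Generators}

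\begin{definition}[SDG]
An SDG receives $S\sim(\preal)^n$ and outputs a list of points of $\X$. For every $\preal$, the uniform distribution $\syn$ on the list must satisfy \eqref{eq:ipm} with probability at least $1-\delta$. A class is \emph{efficiently DP--foolable} if it has an SDG whose sample size and running time are $\poly(|I|,1/\eps,1/\delta)$, and which is $(O(1),\beta(n))$-differentially private for a negligible function $\beta$.
\end{definition}

A generator that outputs a sampling circuit can be brought to this form by drawing polynomially many points from the circuit. Our reductions apply to a much wider family of algorithms, whose output may have any format.

\begin{definition}[Sanitizer]\label{def:san}
A \emph{sanitizer} with accuracy $\eps$ is a randomized map $M:\X^n\to\{0,1\}^*$ together with a \emph{decoder} $\Est$, such that for every distribution $p$ and every name $w$,
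\[
\Pr_{S\sim p^n}\bigl[\,|\Est(M(S),w)-p(d_w)|\le\eps\,\bigr]\ge 19/20 .
\]
\end{definition}

Privacy is not part of this definition, and we state it separately when we need it. An SDG with $\delta=1/20$ is a sanitizer with an efficient decoder. The usual notion of sanitization \cite{BLR,BNS} compares with empirical averages, and implies ours by Hoeffding's inequality. Accuracy for all names at once can be obtained by taking the median of polynomially many runs on disjoint samples.

\paragraph{Sequential generators.}
In the sequential game of \cite{BLM} the generator sees no data. In round $t$ it proposes a distribution $p_t$, and it wins if $\ipm_\D(p_t,\preal)\le\eps$. Otherwise an adversarial discriminator names a test on which the two distributions differ by more than $\eps$, and gives the sign of the difference. A class is \emph{efficiently sequentially foolable} if some generator, whose proposals are sampling circuits, wins in time $\poly(|I|,1/\eps)$ with probability at least $2/3$ against every target and discriminator.

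\subsection{Hard Sources}

We use average-case hardness of prediction, in the spirit of \cite{BFKL}. In all statements about sources, the index includes $1^\kappa$ and the requirements are made for all large $\kappa$. The quantities $n$, $1/\eps$, $1/\delta$ and $1/\gamma$ are polynomially bounded, efficiently computable functions of $\kappa$, and ``efficient'' means polynomial time.

\begin{definition}[Hard source]
A \emph{source} for an efficient class is an efficient randomized algorithm $\Gen(1^\kappa)$. It outputs an index $I$, a name $w$, and sampling circuits for two distributions $p_+,p_-$. It has \emph{gap} $\gamma$ if, except with negligible probability, $I$ is an index of the class, $w\in\W_I$, both distributions are supported on $\X_I$, and
\[
p_+(d_w)-p_-(d_w)\ge\gamma .
\]
It is \emph{hard} if every adversary that receives $I$ and polynomially many samples from each of $p_+,p_-$ has negligible advantage between a fresh sample from $p_+$ and a fresh sample from $p_-$.
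\end{definition}

A hard source with gap $1$ is a distribution over noiseless learning problems on which no efficient learner noticeably beats a coin toss. Smaller gaps allow noisy labels.

\subsection{Memorization}

Fix a source and an algorithm $M$. Run $\Gen$ with coins $\rho$, and draw $S=(s_1,\dots,s_n)$ from $p_-^{\,n}$ with coins $\omega=(\omega_1,\dots,\omega_n)$. Let $S^{(i)}$ be $S$ with its $i$th example replaced by an independent draw. A \emph{tracer} is an adversary $A$ that knows how the data were made and tries to decide whether $s_i$ was used. Define
\[
\mathrm{hits}(A)=\sum_{i=1}^n\Pr\bigl[A(\rho,\omega,i,M(S))=1\bigr],\qquad
\mathrm{false}(A)=\max_{i\le n}\Pr\bigl[A(\rho,\omega,i,M(S^{(i)}))=1\bigr].
\]

\begin{definition}[Memorization]
$M$ \emph{memorizes $k$ examples} of the source if for every inverse polynomial $\nu$ there is a tracer with $\mathrm{false}(A)\le\nu$ and $\mathrm{hits}(A)\ge k$ for infinitely many $\kappa$.
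\end{definition}

We call $M$ \emph{computationally private} for the source (compare \cite{MPRV}) if the following holds for some constant $\alpha$. For every adversary that receives $\rho$, chooses neighbours $S,S'$, and then receives an output of $M$,
\[
\Pr[\text{it accepts }M(S)]\le e^\alpha\Pr[\text{it accepts }M(S')]+\negl .
\]

\begin{observation}\label{obs}
A computationally private algorithm does not memorize even one example.
\end{observation}

Indeed, an adversary can draw $S$, a uniform $i$ and $S^{(i)}$, and then run the tracer. Hence $\mathrm{hits}(A)\le ne^\alpha\,\mathrm{false}(A)+\negl$, and we may take $\nu=1/(2ne^\alpha)$.

\section{Results}

Our main theorem identifies the assumption under which generation and learning come apart.

\begin{theorem}[Characterization of generating without learning]\label{thm:char}
The following are equivalent.
\begin{enumerate}
\item\label{it:ot} Two-message oblivious transfer exists.
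\item\label{it:san} Some efficient class with a hard source has, for every inverse polynomial $\eps$, an efficient and computationally private sanitizer with an efficient decoder.
\item\label{it:sdg} Some efficient class with a hard source has, for all inverse polynomials $\eps,\delta$, an efficient SDG that does not memorize even one example of the source.
\end{enumerate}
Moreover, Item~\ref{it:san} with $(O(1),\negl)$-differential privacy implies statistical OT. The converse holds if there is a pseudorandom function in $\mathrm{NC}^1$.
\end{theorem}

That OT is sufficient follows from Yao's protocol. The substance of the theorem is that OT is necessary. Hard learning problems already exist if one-way functions do, and a generator is not a protocol and holds no key. Necessity is a consequence of the following quantitative statement.

\begin{theorem}[Learn, memorize or encrypt]\label{thm:tri}
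Let an efficient class have a hard source with gap $\gamma$. Let $M$ be an efficient sanitizer for it, with an efficient decoder and accuracy $\eps\le\gamma/100$, and put
\[
k=\Bigl(\frac{\gamma}{100\,\eps}\Bigr)^2 .
\]
Then $M$ memorizes $k$ examples of the source, or two-message OT exists. If $M$ is $(\alpha,\beta)$-differentially private with $\alpha=O(\log\kappa)$ and $\beta\le k/n$, then statistical OT exists.
\end{theorem}

\paragraph{Tightness.}
Publishing a random subset of $k'=\lceil2/\eps^2\rceil$ examples is an efficient sanitizer with accuracy $\eps$ for every class. It is $(0,k'/n)$-differentially private, so it does not memorize $k'+1$ examples. For constant $\gamma$, both thresholds in Theorem~\ref{thm:tri} are therefore within a constant factor of what this trivial algorithm achieves.

\paragraph{Worst-case learning.}
The next theorem involves no source and no assumption. It also places no restriction on the decoder, which need not be efficient.

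\begin{theorem}[Sanitization implies learning relative to SZK]\label{thm:szk}
Let $M$ be an $(\alpha,\beta)$-differentially private sanitizer for $\D$ with $n$ examples and accuracy $\eps$, given as a randomized circuit of size $s$. There is a learner with an SZK oracle that runs in time $\poly(s,n,e^\alpha,1/\eps,\log(1/\delta))$ and has the following guarantee. Given examples from any distribution $P$ on $\X\times\{\pm1\}$, with probability at least $1-\delta$ it outputs an oracle circuit $\hat H$ with
\[
L_P(\hat H)\le\min_{d\in\D}L_P(d)+1000\,\eps\sqrt{1+n\beta}.
\]
\end{theorem}

\begin{corollary}\label{cor:szk}
If $\mathrm{SZK}\subseteq\mathrm{BPP}$ (as promise classes), then every efficiently DP--foolable class is efficiently agnostically learnable.
\end{corollary}

Read in the other direction, Theorem~\ref{thm:szk} turns any hardness of agnostic learning that withstands an SZK oracle into hardness of private release for the same class, in every output format. Arguments based on traitor tracing need an efficient decoder (see \cite{KMUZ}), and this one does not.

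\paragraph{DP-SDGs versus sequential SDGs.}
The class that we build from OT has an honestly generated index, and its SDG is private only on a part of the domain that contains the support of the source. Under DDH both qualifications disappear.

\begin{theorem}[A private generator for an unlearnable class]\label{thm:ddh}
There is an efficient class, with Littlestone dimension and dual Littlestone dimension $1$, that has the following properties.
\begin{enumerate}
\item It is efficiently DP--foolable. On $n$ examples the generator is $(2,2^{-\Omega(n^{1/4})})$-differentially private, and $n=O(\eps^{-4}\log^2(2/\delta))$ examples suffice.
\item Under DDH it has a hard source with gap $1$. It is then not efficiently PAC learnable, not efficiently online learnable, and not efficiently sequentially foolable.
\end{enumerate}
\end{theorem}

The first item is unconditional. Together the two items answer the question of \cite{BLM}. They also show that the main equivalence of \cite{BLM} fails in polynomial time, even if the learner may be improper and non-private.

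\section{Discussion}

Bousquet, Livni and Moran proposed privacy as a criterion for originality: a work is original if it could have been made without any one of the works that its maker studied. Theorem~\ref{thm:tri} says that, unless the maker is in effect running a cryptosystem, originality is evidence that the tests can be learned. A generator facing tests that cannot be learned has to pass actual examples along, and it has to pass along about as many as a plain subsample would.

The proof uses accuracy only for one test and only on mixtures of $p_+$ and $p_-$. It therefore also speaks about watermarks. Suppose that $p_+$ is an undetectably watermarked version of $p_-$ \cite{CGZ}, and that a trained model lets the key holder estimate which share of its training set was marked. Then the training procedure memorizes, or it yields oblivious transfer.

Our results have limits. The tracer is non-uniform and knows the other training examples, as the adversary in differential privacy does. A hard source rules out even weak prediction, so Theorem~\ref{thm:tri} does not by itself give accurate learners; these come from Theorem~\ref{thm:szk}. The learner of Theorem~\ref{thm:szk} is improper and is not private. Finally, for generators that are private on the entire domain, we know that statistical OT is necessary and that DDH is sufficient.

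\begin{question}
Does statistical OT suffice to construct an efficiently DP--foolable class with a hard source?
\end{question}

\section{Technical overview: a generator is an encryption scheme}\label{sec:overview}

Theorems~\ref{thm:tri} and~\ref{thm:szk} both rest on the construction in Figure~\ref{fig:enc}. The public key is a table $X$, and a sign $a$ is encrypted as $\Enc_{a\theta}(X)$, where $\theta\approx\eps/\gamma$.

\begin{figure}[h]
\fbox{\parbox{0.97\textwidth}{
A \emph{table} is an array $X=(x_{i,b,j})$ with rows $i\in[n]$, sides $b\in\{\pm1\}$ and positions $j\in[m]$. Its entries are independent.
\begin{itemize}
\item In an \emph{open} table, $x_{i,b,j}\sim p_b$.
\item In a \emph{closed} table, every entry is drawn from $p_-$.
\end{itemize}
For $t\in[-1,1]$, let $\mu_t$ be the law of $n$ independent signs of mean $t$. The procedure $\Enc_t(X)$ is as follows.
\begin{enumerate}
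\item Draw $b\sim\mu_t$ and independent uniform positions $j_1,\dots,j_n\in[m]$.
\item Output $M(x_{1,b_1,j_1},\dots,x_{n,b_n,j_n})$.
\end{enumerate}}}
\caption{Encrypting with a sanitizer $M$.}\label{fig:enc}
\end{figure}

With an open table, $M$ sees a sample from a mixture of $p_+$ and $p_-$ whose weights depend on $a$. Anyone who knows the name $w$ can read $a$ from the output. Hardness of learning says that open and closed tables look the same to everyone else. It remains to show that a closed table hides $a$, even from the party that made it.

The natural attack is to recognize in the output some examples that $M$ used, look them up in the table, and see on which side they lie. Each recognized example gives one toss of a coin with bias $\theta$, so the attack needs about $1/\theta^2$ of them. We show that every attack must recognize that many.

Given an attacker, we define the \emph{score} of the $i$th example by how much the attacker's acceptance probability changes when this example is moved from one side of its row to the other. If the attacker succeeds, the scores sum to $\Omega(1/\theta)$. We then apply Bessel's inequality twice. Across the rows, it shows that the squared scores sum to $O(1)$, so $\Omega(1/\theta^2)$ examples must have a noticeable score. Within a row, it shows that an example which $M$ did not see has score $O(1/\sqrt m)$, because it is just one among $2m$ independent entries. Thresholding the score thus traces $\Omega(1/\theta^2)$ examples, and widening the table makes false accusations as rare as we wish.

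If $M$ is differentially private, the argument applies to unbounded attackers. The two ciphertext distributions are then statistically close for a closed table and far apart for an open one. An SZK oracle can tell these cases apart. This solves a refutation problem in the sense of \cite{Vad,KL}, and boosting turns it into a learner.

\section{Proofs}

\subsection{Preliminaries}

\subsubsection{Two standard tools}

\begin{lemma}[XOR lemma \cite{GNW}]\label{lem:xor}
Let $B$ be a uniform sign and let $Y$ be a correlated string of polynomial length. Suppose that every adversary that sees $Y$ has advantage at most $1/4$ between $B=1$ and $B=-1$, for all large $\kappa$. Let $\ell$ be polynomially bounded. Then every adversary that sees independent copies $Y_1,\dots,Y_\ell$ has advantage at most $4^{-\ell}+\negl$ between the two values of $B_1\cdots B_\ell$. The same holds with unbounded adversaries in both the premise and the conclusion \cite{SV}.
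\end{lemma}

\begin{lemma}[Yao's protocol \cite{Yao,LP}]\label{lem:yao}
Assume two-message OT, and let $f(\key,y)$ be an efficiently computable predicate. There are efficient algorithms $\Ask,\Reply,\Open,\Sim$ with the following properties, where $I=\Ask(\key;r)$ for uniform coins $r$, and $w=(\key,r)$.
\begin{enumerate}
\item[(Y1)] For every $\key$, the message $I$ is computationally indistinguishable from $\Ask(0\cdots0)$.
\item[(Y2)] For all but a negligible fraction of $r$, and for every $y$, we have $\Open(w,\Reply(I,y))=f(\key,y)$ except with negligible probability.
\item[(Y3)] An adversary that sees $w$ and then chooses $y$ has negligible advantage between $\Reply(I,y)$ and $\Sim(w,f(\key,y))$.
\end{enumerate}
If the OT is statistical and $f\in\mathrm{NC}^1$, then for all but a negligible fraction of $r$ and for every $y$, the two distributions in (Y3) have negligible total variation distance \cite{Kil,IK}.
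\end{lemma}

The quantifiers here follow from the usual statement. The protocol consists of a perfectly correct garbled circuit and polynomially many bit transfers, and in each transfer the sender has only four possible inputs. Letting these inputs depend on $r$ costs a factor of four, and Markov's inequality gives the claims about most $r$. We also use that OT implies one-way functions, and hence pseudorandom functions \cite{IL,HILL,GGM}.

\subsubsection{Open tables}

\begin{lemma}[Decryption]\label{lem:dec}
Let $M$ be a sanitizer with accuracy $\eps$. Suppose that $p_+(d_w)-p_-(d_w)\ge\gamma$ and that $\theta\in(0,1]$ satisfies $\theta\gamma\ge3\eps$. Let $\hat u$ be within $\eps/4$ of $u=\frac12(p_+(d_w)+p_-(d_w))$. Then for each sign $a$ and a random open table $X$,
\[
\Pr\bigl[\sign\bigl(\Est(\Enc_{a\theta}(X),w)-\hat u\bigr)=a\bigr]\ge19/20 .
\]
\end{lemma}

\begin{proof}
The input of $M$ is an independent sample from $p=\frac{1+a\theta}2p_++\frac{1-a\theta}2p_-$. We have $a\,(p(d_w)-u)\ge\theta\gamma/2\ge3\eps/2$. With probability at least $19/20$ the estimate is within $\eps$ of $p(d_w)$, and $\eps+\eps/4<3\eps/2$.
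\end{proof}

\subsubsection{Closed tables}

Write $p=p_-$. Fix $0<\theta\le1/2$, any randomized map $M$, and any function $T(X,\sigma)\in[0,1]$ of a table and an output of $M$. For a random closed table $X$ put
\[
\Phi(t)=\EE\bigl[T(X,\Enc_t(X))\bigr],\qquad \Adv(T)=\Phi(\theta)-\Phi(-\theta).
\]
For a sample $S$ and signs $b\in\{\pm1\}^n$, let $X(S,b)$ be obtained from a random closed table as follows: in each row $i$, overwrite a uniformly chosen entry on side $b_i$ with $s_i$. Let $F(S,\sigma,b)=\EE[T(X(S,b),\sigma)]$. The \emph{score} of the $i$th example is $\psi_i$, where
\begin{equation}\label{eq:score}
\psi_i^t(S,\sigma)=\frac12\EE_{b\sim\mu_t}\bigl[F(S,\sigma,b^{i\to+1})-F(S,\sigma,b^{i\to-1})\bigr],\qquad
\psi_i=\frac1{2\theta}\int_{-\theta}^{\theta}\psi_i^t\,dt .
\end{equation}
Here $b^{i\to a}$ is $b$ with its $i$th coordinate set to $a$. Finally, for $S\sim p^n$ let
\[
K=\sum_{i=1}^n\Pr\bigl[\psi_i(S,M(S))>1/n\bigr].
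\]

\begin{lemma}[Every attack traces]\label{lem:score}
The scores have the following properties.
\begin{enumerate}
\item[(a)] $\Adv(T)\le2\theta\bigl(1+\sqrt{K/3}\bigr)$.
\item[(b)] For every $i$, every fixed $\sigma$ and all fixed $(s_l)_{l\ne i}$, we have $\EE_{s_i\sim p}[\psi_i(S,\sigma)^2]\le\frac1{8m}$.
\item[(c)] If $M$ is $(\alpha,\beta)$-differentially private, then $K\le n\beta+\frac{e^\alpha n^3}{8m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In a closed table, the selected entries form a sample $S\sim p^n$. This sample is independent of the chosen sides, of the chosen positions, and of the entries that were not selected. Therefore
\[
\Phi(t)=\EE_{S,\ \sigma=M(S)}\ \EE_{b\sim\mu_t}F(S,\sigma,b).
\]
The inner expectation is multilinear in the means of the $n$ signs, and its $i$th partial derivative is $\psi_i^t$. Differentiating along the diagonal and integrating gives
\begin{equation}\label{eq:sum}
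\Adv(T)=2\theta\,\EE\Bigl[\sum_i\psi_i(S,M(S))\Bigr].
\end{equation}

Now fix $S,\sigma$ and $|t|\le1/2$. The functions $(b_i-t)/\sqrt{1-t^2}$ have mean zero and are orthonormal under $\mu_t$. The inner product of $F(S,\sigma,\cdot)$ with the $i$th of them is $\sqrt{1-t^2}\,\psi_i^t$. Since $F$ takes values in $[0,1]$, Bessel's inequality gives
\[
(1-t^2)\sum_i(\psi_i^t)^2\le\mathrm{Var}_b(F)\le1/4 .
\]
So $\sum_i(\psi_i^t)^2\le1/3$, and by convexity $\sum_i\psi_i^2\le1/3$. The scores that are at most $1/n$ contribute at most $1$ to $\sum_i\psi_i$. Applying Cauchy--Schwarz to the others,
\[
\sum_i\psi_i\le1+\sqrt{|\{i:\psi_i>1/n\}|/3}\,.
\]
Take expectations, use Jensen's inequality, and substitute in \eqref{eq:sum}.

(b) Fix also $t$. For a row $R=(R_{b,j})$ of $2m$ entries, let $G(R)$ be the expectation of $T(X,\sigma)$ when row $i$ of $X$ equals $R$ and the other rows are drawn as in $X(S,b)$ with $b\sim\mu_t$. The function $G$ does not depend on $s_i$. For $R\sim p^{2m}$ define
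\[
G_{b,j}(x)=\EE[G(R)\mid R_{b,j}=x]-\EE[G(R)] .
\]
The variables $G_{b,j}(R_{b,j})$ are the projections of $G-\EE G$ onto mutually orthogonal subspaces, namely the mean-zero functions of a single entry. Hence $\sum_{b,j}p(G_{b,j}^2)\le\mathrm{Var}(G)\le1/4$. By the definition of the score,
\[
\psi_i^t=\frac1{2m}\sum_{b,j}b\,G_{b,j}(s_i),\qquad\text{so}\qquad
(\psi_i^t)^2\le\frac1{2m}\sum_{b,j}G_{b,j}(s_i)^2 .
\]
The expectation of the right side over $s_i\sim p$ is at most $1/(8m)$. Averaging over $t$ and using convexity proves (b).

(c) Fix $S$ and $S^{(i)}$, apply privacy to the event $\{\sigma:\psi_i(S,\sigma)>1/n\}$, and average. This gives
\[
\Pr[\psi_i(S,M(S))>1/n]\le e^\alpha\Pr[\psi_i(S,M(S^{(i)}))>1/n]+\beta .
\]
On the right, $s_i$ is independent of the pair consisting of $M(S^{(i)})$ and the other examples. By (b) and Markov's inequality, the probability on the right is at most $n^2/(8m)$. Sum over $i$.
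\end{proof}

\subsection{Proof of Theorem~\ref{thm:tri}}

\paragraph{Proof roadmap.}
We first build a weak encryption scheme with two kinds of keys. We then amplify it, and finally derive OT.

Suppose that $M$ does not memorize $k$ examples. Then there is an inverse polynomial $\nu$ such that no tracer has $\mathrm{false}(A)\le\nu$ and $\mathrm{hits}(A)\ge k$ for infinitely many $\kappa$. Choose powers of two
\[
m\in[n^2/\nu,\ 2n^2/\nu),\qquad\theta\in[3\eps/\gamma,\ 6\eps/\gamma).
\]
Note that $\theta<1/16$ and $k\ge1$.

\paragraph{The weak scheme.}
To make an open (or closed) key, run $\Gen$, draw an open (or closed) table $X$, and publish $(I,X)$. A sign $a$ is encrypted as $\Enc_{a\theta}(X)$. We claim the following.
\begin{enumerate}
\item[(i)] Open and closed keys are computationally indistinguishable.
\item[(ii)] For each $a$, the maker of an open key decrypts correctly with probability at least $0.94$.
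\item[(iii)] Under a closed key, every adversary has advantage at most $1/4$ between the two values of $a$, for all large $\kappa$. This holds even if it receives all the coins used to make the key.
\end{enumerate}

For (i), change the $nm$ entries on side $+1$ from $p_-$ to $p_+$, one at a time. Consecutive hybrids are indistinguishable because the source is hard.

For (ii), the maker of the key knows $w$ and the two samplers. It computes the number $\hat u$ of Lemma~\ref{lem:dec} by sampling, and decrypts as in that lemma. It errs with probability at most $1/20+\negl$.

For (iii), suppose that some adversary $T$ has $\Adv(T)>1/4$ for infinitely many $\kappa$; the sign of the advantage can be fixed by negating $T$. Condition on the coins $\rho$ of $\Gen$. Apply Lemma~\ref{lem:score} with the examples replaced by the coin strings that produce them. Thus the entries of the table are uniform strings, and $M$ is composed with the sampler of $p_-$. Average part (a) over $\rho$ using Jensen's inequality, and let $K$ now denote the average. We get
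\[
\sqrt{K/3}>\frac1{8\theta}-1\ge\frac1{16\theta},
\]
and therefore
\begin{equation}\label{eq:K}
K>\frac3{256\,\theta^2}>\frac{\gamma^2}{3072\,\eps^2}>3k .
\end{equation}

By \eqref{eq:score}, a score is half the difference between two acceptance probabilities of $T$. Given $\rho,\omega,i,\sigma$, the two inputs of $T$ can be sampled efficiently, up to an exponentially small error. So a polynomial-size tracer $A$ can estimate the score within $1/(4n)$, with failure probability at most $2^{-\kappa}$. Let $A$ accept when its estimate exceeds $3/(4n)$. Then
\[
\mathrm{hits}(A)\ge K-n2^{-\kappa}\ge k .
\]
When the estimate is accurate, $A$ accepts only if the score exceeds $1/(2n)$. The coins $\omega_i$ are independent of $M(S^{(i)})$, of $\rho$ and of the other coins, jointly. So Lemma~\ref{lem:score}(b) gives
\[
\mathrm{false}(A)\le\frac{4n^2}{8m}+2^{-\kappa}\le\nu .
\]
Both bounds hold for infinitely many $\kappa$, contrary to the choice of $\nu$. This proves (iii).

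\paragraph{Amplification.}
We use the three steps of the polarization lemma \cite{SV}. In each step the new key consists of independent old keys, all of the same kind. Property (i) is therefore preserved, by a hybrid argument.
\begin{enumerate}
\item Let $\ell=\lceil\log_2\kappa\rceil$. Encrypt $\ell$ random signs whose product is $a$, and decrypt by multiplying. Given the signs, the decryption errors are independent, so the result is correct with probability at least $\frac12(1+0.88^\ell)$. By Lemma~\ref{lem:xor}, the advantage under a closed key is at most $2/\kappa^2$.
\item Encrypt $a$ with $\kappa$ copies of the scheme from step 1, and decrypt by majority. By Hoeffding's inequality the error is at most $\exp(-\kappa\cdot0.88^{2\ell}/2)$. This is negligible, since $0.88^{2\ell}\ge\kappa^{-1/2}$ for large $\kappa$. By a hybrid argument the advantage is at most $2/\kappa\le1/4$.
\item Encrypt $\kappa$ random signs whose product is $a$, using the scheme from step 2. The error remains negligible. By Lemma~\ref{lem:xor} the advantage becomes negligible.
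\end{enumerate}

\paragraph{Oblivious transfer.}
The receiver sends two independent keys of the amplified scheme. Key $c$ is open and key $1-c$ is closed. The sender encrypts $a_0$ under key $0$ and $a_1$ under key $1$. The receiver decrypts $a_c$ with negligible error. The first message hides $c$ by (i). The closed key hides $a_{1-c}$, even given the receiver's coins.

\paragraph{The statistical case.}
Let $M$ be $(\alpha,\beta)$-differentially private with $\alpha=O(\log\kappa)$ and $n\beta\le k$. Take $m$ to be a polynomially bounded power of two with $m\ge e^\alpha n^3$. Lemma~\ref{lem:score}(c) gives $K\le k+1/8+\negl<3k$ for every function $T$; the negligible term accounts for invalid outputs of $\Gen$. The derivation of \eqref{eq:K} did not use the efficiency of $T$. Hence (iii) holds for unbounded adversaries, and the same amplification gives statistical OT. \qed

\subsection{Proof of Theorem~\ref{thm:char}}

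\paragraph{\ref{it:san}$\Rightarrow$\ref{it:ot} and \ref{it:sdg}$\Rightarrow$\ref{it:ot}.}
Apply Theorem~\ref{thm:tri} with $\eps=\gamma/100$, so that $k=1$. For Item~\ref{it:san} use Observation~\ref{obs}, and for Item~\ref{it:sdg} take $\delta=1/20$. The last sentence of Theorem~\ref{thm:tri} gives the statistical version.

\paragraph{\ref{it:ot}$\Rightarrow$\ref{it:san} and \ref{it:ot}$\Rightarrow$\ref{it:sdg}.}
Let $\phi_\key:\{0,1\}^\kappa\to\{0,1\}$ be a pseudorandom function. For $y=(e,u,v)\in\{0,1\}\times\{0,1\}^\kappa\times\{0,1\}$ put
\[
f(\key,y)=(e\cdot\phi_\key(u))\oplus v ,
\]
and apply Lemma~\ref{lem:yao} to $f$. Call $w=(\key,r)$ \emph{good} if it satisfies (Y2). The indices of our class are the messages $I=\Ask(\key;r)$ of good pairs, and $\W_I$ consists of the good pairs that produce $I$. The domain has two kinds of points: \emph{plain} points $y$, and \emph{sealed} points, which are strings $\sigma$ of the length of a reply. The tests are
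\[
d_w(y)=f(\key,y),\qquad d_w(\sigma)=\Open(w,\sigma).
\]

\paragraph{The source.}
Draw $w$ at random, and let $I$ be its message. For uniform $u$, let $p_-$ be the law of $(1,u,\phi_\key(u))$ and let $p_+$ be the law of $(1,u,\phi_\key(u)\oplus1)$. The gap is $1$. To see that the source is hard, use (Y1) to replace $I$ by a message that is independent of $\key$, and then replace $\phi_\key$ by a random function. Except with negligible probability, the string $u$ in the fresh example has not appeared before. In that case the last bit of the example is uniform under both distributions.

\paragraph{The generator.}
Split the sample into blocks of $L=\lceil4/\eps\rceil$ examples, and produce one point from each block. To do so, add to the block the points $(0,0^\kappa,0)$ and $(0,0^\kappa,1)$, on which every test has value $0$ and $1$ respectively. Choose one of the $L+2$ points uniformly. If it is sealed, output it. If it is a plain point $y$, output the sealed point $\Reply(I,y)$.

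\paragraph{Fooling.}
For every $w\in\W_I$, the output of a block satisfies $d_w$ with probability
\[
\frac{L\,\preal(d_w)+1}{L+2}\pm\negl ,
\]
which is within $\eps/2$ of $\preal(d_w)$. The blocks are independent and $|\W_I|\le2^{\poly(\kappa)}$. By Hoeffding's inequality and a union bound, polynomially many blocks give an SDG.

\paragraph{Privacy.}
Suppose that all the examples are plain. By (Y3) and a hybrid argument, we may replace each reply by $\Sim(w,f(\key,y))$ at negligible cost. The output then depends on each block only through one bit. If $c$ examples in the block satisfy $d_w$, this bit is $1$ with probability $(c+1)/(L+2)$ and $0$ with probability $(L-c+1)/(L+2)$. Replacing one example changes these probabilities by a factor of at most $2$.

Restricting the domain to plain points, we obtain a computationally private sanitizer with an efficient decoder. This is Item~\ref{it:san}. The source produces only plain points, so by Observation~\ref{obs} the SDG on the full domain satisfies Item~\ref{it:sdg}.

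For the statistical version, take $\phi$ in $\mathrm{NC}^1$, and add the last conclusion of Lemma~\ref{lem:yao} to the definition of a good pair. Every index has a good pair. The argument above, applied with that pair, shows that the sanitizer is $(\ln2,\negl)$-differentially private for every index. \qed

\subsection{Proof of Theorem~\ref{thm:szk}}

Put $\Lambda=\sqrt{1+n\beta}$ and $\gamma=240\,\eps\Lambda$. Choose powers of two
\[
\theta\in\Bigl(\frac1{80\Lambda},\frac1{40\Lambda}\Bigr],\qquad m\in[e^\alpha n^3,\ 2e^\alpha n^3),
\]
and let $N=nm$. Note that $\theta\gamma\ge3\eps$.

\begin{lemma}[A weak discriminator]\label{lem:weak}
Given samples from $p_+$ and $p_-$, one can efficiently draw an oracle circuit $f:\X\to\{0,1\}$ with the following property. If $p_+(d)-p_-(d)\ge\gamma$ for some $d\in\D$, then
\[
\Pr\Bigl[p_+(f)-p_-(f)\ge\frac1{6N}\Bigr]\ge\frac1{6N}.
\]
\end{lemma}

\begin{proof}
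For a fixed table $X$, the procedures $\Enc_\theta(X)$ and $\Enc_{-\theta}(X)$ are sampling circuits of polynomial size. Let $\Delta(X)$ be their total variation distance, and let $\mathcal O(X)$ be the answer of the oracle on this pair.

For an open table, Lemma~\ref{lem:dec} gives $\EE\Delta(X)\ge0.9$. For a closed table, $\EE\Delta(X)$ is the maximum of $\Adv(T)$ over all functions $T$. By Lemma~\ref{lem:score}(c) we have $K\le\Lambda^2$, so by Lemma~\ref{lem:score}(a) we have $\EE\Delta(X)\le4\theta\Lambda\le0.1$. By Markov's inequality, $\mathcal O(X)=1$ with probability at least $0.7$ for an open table and at most $0.3$ for a closed one.

Order the $N$ entries on side $+1$, and choose one of them uniformly. Fill the earlier ones from $p_+$. Fill the later ones, and all of side $-1$, from $p_-$. Let $f(x)$ be the value of $\mathcal O$ on this table with $x$ in the chosen entry. The differences telescope, so
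\[
\EE[p_+(f)-p_-(f)]\ge\frac{0.4}N\ge\frac1{3N}.
\]
The quantity inside the expectation is at most $1$, and the claim follows.
\end{proof}

\paragraph{The learner.}
The rest is agnostic boosting, as in \cite{KK,Fel,KL}; we include the details. Let $\lambda$ be the largest power of two not exceeding $\min\{\gamma,1/(6N)\}$. The learner keeps a function $H:\X\to[-1,1]$, which is initially $0$. For $(x,y)\sim P$ write
\[
\langle f\rangle=\EE\bigl[(y-H(x))f(x)\bigr].
\]
Define $p_b$ by the following experiment. Draw $(x,y)\sim P$, a sign $z$ with conditional mean $(y-H(x))/2$, and an independent unlabelled example $x'$. Output $x$ if $z=b$, and $x'$ otherwise. For every function $f$,
\begin{equation}\label{eq:cov}
p_+(f)-p_-(f)=\EE[zf(x)]-\EE[z]\,\EE[f(x)]=\tfrac12\bigl(\langle f\rangle-\langle1\rangle\,\EE[f(x)]\bigr).
\end{equation}

In each round the learner forms a list of candidates. The list contains the constants $1$ and $-1$, the function $-\sign(H)$, and $O(N\log\frac1{\lambda\delta})$ independent circuits from Lemma~\ref{lem:weak}. Using fresh examples, it estimates $\langle f\rangle$ within $\lambda/4$ for every candidate $f$. If some estimate is at least $3\lambda/4$, it replaces $H$ by $H+\frac\lambda2f$, clipped to $[-1,1]$. Otherwise it stops and outputs $\hat H=\sign(H)$.

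\paragraph{Number of rounds.}
If the estimates are accurate, an update has $\langle f\rangle\ge\lambda/2$. It lowers $\EE[(y-H(x))^2]$ by at least $\lambda\langle f\rangle-\lambda^2/4\ge\lambda^2/4$, since clipping cannot increase this quantity. The initial value is $1$, so there are at most $4/\lambda^2$ updates. Each update adds a circuit of polynomial size to $H$.

\paragraph{Accuracy.}
Suppose that $L_P(\sign H)>L_P(d)+4\gamma$ for some $d\in\D$. We show that, with high probability, some candidate has $\langle f\rangle\ge\lambda$, so that the learner does not stop. We may assume that $|\langle1\rangle|<\lambda$ and $\langle-\sign H\rangle<\lambda$. Let $c=2d-1$. Since $\EE[Hc]\le\EE|H|$,
\[
8\gamma<\EE[y\,c(x)]-\EE[y\,\sign H(x)]=\langle c\rangle+\langle-\sign H\rangle+\EE[Hc]-\EE|H|\le\langle c\rangle+\gamma .
\]
By \eqref{eq:cov}, $p_+(c)-p_-(c)>3\gamma$, and hence $p_+(d)-p_-(d)\ge\gamma$. By Lemma~\ref{lem:weak}, with high probability the list contains a circuit with $p_+(f)-p_-(f)\ge1/(6N)$. For this circuit \eqref{eq:cov} gives
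\[
\langle f\rangle\ge\frac1{3N}-\lambda\ge\lambda .
\]

Choose the length of the list and the number of fresh examples so that each round fails with probability at most $\delta\lambda^2/8$, and halt after $4/\lambda^2+1$ rounds in any case. Then with probability at least $1-\delta$ the excess error is at most $4\gamma\le1000\,\eps\Lambda$. \qed

\paragraph{Proof of Corollary~\ref{cor:szk}.}
An efficient DP-SDG has $\alpha=O(1)$ and $n\beta=O(1)$, so Theorem~\ref{thm:szk} gives excess error $O(\eps)$. Let $\ell$ be a polynomial bound on the length of the oracle queries. Amplify the BPP algorithm for the promise problem to error $\delta2^{-\ell-1}$, and fix its coins at random. With probability at least $1-\delta$, the resulting circuit is an SZK oracle on all inputs of length at most $\ell$. Use it both in the learner and in the hypothesis. \qed

\subsection{Proof of Theorem~\ref{thm:ddh}}

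\paragraph{The class.}
The index is a group $(\G,q,g)$, and the domain is the disjoint union of $\G^3$ and $\Z_q$. There is a test $d_a$ for each name $a\in\Z_q$, and a test $e_h$ for each name $h\in\G$:
\[
d_a(h,u,v)=\mathbf 1[\,h=g^a\text{ and }v=u^a\,],\qquad e_h(z)=\mathbf 1[\,g^z=h\,].
\]
Each test is zero on the other part of the domain. The tests are pairwise disjoint sets. Hence the VC dimension, the Littlestone dimension and the dual Littlestone dimension all equal $1$.

The \emph{tag} of $(h,u,v)$ is $h$. The points with tag $h=g^a$ form two \emph{cells}: those with $v=u^a$, and the rest. The \emph{anchors} of $h$ are $(h,1,1)$ and $(h,1,g)$, one in each cell. A point $z\in\Z_q$ is its own tag and forms its own cell, and its anchors are two copies of $z$. Every test is a cell. Tags and anchors are easy to compute, while deciding the cell of a triple is the DDH problem.

We use the random self-reduction of DDH \cite{NR}. Let $R(z)=z$, and let
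\[
R(h,u,v)=(h,\ u^rg^s,\ v^rh^s)
\]
for uniform $r\in\Z_q\setminus\{0\}$ and $s\in\Z_q$. Write $h=g^a$, and describe a triple by the coordinates $(u,vu^{-a})$. In these coordinates the image is $(u^rg^s,(vu^{-a})^r)$. Its first coordinate is uniform and independent of $r$. Its second coordinate is $1$ if $v=u^a$, and is uniform on $\G\setminus\{1\}$ otherwise. Thus $R(x)$ is uniform in the cell of $x$, for every point $x$.

\paragraph{The generator.}
Let $L=\lfloor n^{1/4}\rfloor$. Form $L^2$ disjoint blocks of $B=L^2$ examples, and produce one point from each block by the procedure in Figure~\ref{fig:gen}. Replace each $\bot$ by the point $(1,1,g)$, which lies in no test.

\begin{figure}[h]
\fbox{\parbox{0.97\textwidth}{
Input: a block of $B$ examples. Let $\pi(c)=\min\{1,2^{c-L}\}$.
\begin{enumerate}
\item Draw $i$ uniformly from $[B+L]$. If $i>B$, return $\bot$.
\item Let $\tau$ be the tag of the $i$th example, and let $c_\tau$ be the number of examples in the block with this tag. With probability $1-\pi(c_\tau)$, return $\bot$.
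\item Draw $x$ uniformly from these $c_\tau$ examples and the two anchors of $\tau$. Return $R(x)$.
\end{enumerate}}}
\caption{Producing one synthetic point without evaluating any test.}\label{fig:gen}
\end{figure}

Consider a cell $O$ with tag $\tau$ that contains $c_O$ examples of the block and $r_O\in\{1,2\}$ anchors. The probabilities of returning a point of $O$, and of returning $\bot$, are
\[
Q(O)=\frac1{B+L}\cdot\frac{c_\tau}{c_\tau+2}\cdot\pi(c_\tau)\cdot(c_O+r_O),\qquad
Q(\bot)=\frac{L+\sum_\tau c_\tau(1-\pi(c_\tau))}{B+L}.
\]

\paragraph{Privacy.}
Given its cell, the output is uniform in that cell. So it is enough to compare $Q$ with the law $Q'$ of a neighbouring block. Every count changes by at most $1$.
\begin{itemize}
\item If $\tau$ occurs in both blocks, the last three factors of $Q(O)$ change by factors of at most $3/2$, $2$ and $2$. So $Q(O)\le6Q'(O)$.
\item If $\tau$ does not occur in the first block, then $Q(O)=0$.
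\item At most one tag occurs only in the first block. Its cells have total probability at most $\pi(1)=2^{1-L}$.
\item Each term $c_\tau(1-\pi(c_\tau))$ lies in $[0,L]$, and at most two terms change. So $Q(\bot)\le3Q'(\bot)$.
\end{itemize}
Hence $Q(E)\le6Q'(E)+2^{1-L}$ for every event $E$. The blocks are disjoint and $6<e^2$, so the generator is $(2,2^{1-L})$-differentially private.

\paragraph{Fooling.}
Let the cell $O$ be a test. If $c_\tau<L$, then both $Q(O)$ and $c_O/B$ lie in $[0,L/B]$. If $c_\tau\ge L$, then
\[
Q(O)=\frac{c_O+\xi}{B+L},\qquad\text{where}\quad|\xi|=\frac{|r_Oc_\tau-2c_O|}{c_\tau+2}\le1 .
\]
Here we used that $c_O=c_\tau$ when $r_O=2$. In both cases $|Q(O)-c_O/B|\le(L+1)/B\le2/L$.

Since $\EE[c_O/B]=\preal(O)$, the $L^2$ synthetic points are independent draws from a distribution at $\ipm_\D$ distance at most $2/L$ from $\preal$. By uniform convergence for classes of VC dimension $1$ \cite{SSBD}, with probability at least $1-\delta$,
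\[
\ipm_\D(\syn,\preal)=O\bigl(\sqrt{\log(2/\delta)}\,/L\bigr).
\]
This proves the first item.

\paragraph{Hardness of learning.}
Draw $a$ uniformly and put $h=g^a$. Let $p_+$ be uniform on the cell $d_a$, and let $p_-$ be uniform on the other cell with tag $h$. The gap is $1$. Both distributions can be sampled from $h$ alone, by applying $R$ to the anchors. A fresh example from $p_+$ is a Diffie--Hellman triple, and a fresh example from $p_-$ is within distance $1/q$ of a uniform triple. An adversary for the source therefore breaks DDH: given a challenge triple, we use its first coordinate to produce all the other samples. So the source is hard.

Give the examples from $p_b$ the label $b$, and mix the two distributions equally. This distribution is realizable, and no efficient learner predicts a fresh label with probability above $1/2+\negl$. This rules out efficient PAC learning. On a sequence of $t$ independent examples, for any polynomial $t$, an efficient online learner makes at least $t/2-\negl$ mistakes in expectation. This rules out every polynomial mistake bound.

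\paragraph{Hardness of sequential fooling.}
Let $\eps=1/4$, let $\preal$ be the point mass at a uniform $z\in\Z_q$, and put $h=g^z$. As long as $p_t(e_h)<3/4$, the generator has not won, and the discriminator may answer with $e_h$. Given only $h$, we can run the generator with this answer in every round and draw one point from each proposal. With probability at least $2/3$, some proposal within the time bound has $p_t(e_h)\ge3/4$. We thus find $z$ with probability at least $1/2$. This computes discrete logarithms in polynomial time, which contradicts DDH. \qed

\end{document}
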